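\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\rms}{\operatorname{rms}}

\begin{document}
\title{Fast and Numerically Stable Gradient Coding:\\ The Price of Linear-Time Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication-efficient gradient codes let a server recover a sum of gradients from short messages while some of its $n$ workers straggle. Kadhe, Koyluoglu and Ramchandran [ISIT 2020] obtained linear-time decoding from LDPC codes and improved numerical stability from dense Gaussian codes. We determine how far one code can have both. We construct gradient codes with optimal computation load, tolerance to worst-case stragglers, and communication within a factor $1+\eps$ of optimal. When the straggler tolerance and the communication saving are proportional to $n$, they decode exactly with $O(\log^2(1/\eps))$ operations per symbol and have condition number $\eps^{-1-o(1)}\sqrt{\log^* n}$. Neither the exponent of $\eps$ nor the iterated logarithm can be improved. In particular, no linear gradient code in this regime has linear decoding complexity, bounded condition number and bounded round-off sensitivity together. More generally, for fixed $\eps$, the best stability attainable with $O(\log^{(r)}n)$ operations per symbol is $\Theta(\sqrt r)$. One unit of load above the Ye--Abbe bound, the same codes use $O(\log^2 n)$ operations per symbol and have condition number $n^{1+o(1)}$. Here each $o(1)$ stands for an arbitrarily small fixed constant.
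\end{abstract}

\section{Introduction}
In distributed gradient descent, workers compute partial gradients and a server adds them. An iteration is delayed both by slow workers, called \emph{stragglers}, and by the transmission of long vectors. Gradient coding~\cite{Tandon} addresses the first delay by replicating the data. Ye and Abbe~\cite{YA} showed that replication also addresses the second. If each of $n$ workers holds $l$ of $k$ data parts, then one can tolerate $s$ stragglers and shorten every message by a factor $m$ exactly when
\begin{equation}\label{eq:YA}
l/k\ge (s+m)/n .
\end{equation}

This trade-off ignores the server, which must decode quickly and in finite precision. Kadhe, Koyluoglu and Ramchandran~\cite{KKR} took up both issues with the CommFR-GC framework, which turns any real linear code into a gradient code. Consider their regime $s,m=\Theta(n)$. With an LDPC code, decoding takes linear time, but the guarantee covers only random stragglers and gives no control of rounding errors. With a Gaussian code, their bound gives condition number $e^{O(1/\eps)}$ after sacrificing $\eps n$ stragglers, but the decoder is dense.

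Over finite fields, linear-time decoding is compatible with nearly optimal recovery from worst-case erasures~\cite{AEL}. We ask whether this remains true over the reals when the decoder must also be stable.

{\bf Our Contributions:} It very nearly does, and we identify the loss. We state the results here for $s,m=\Theta(n)$ and any fixed $\eta>0$.

First, we construct \emph{Nested Fractional Repetition Gradient Codes (NestFR-GC)}. They meet~\eqref{eq:YA} with messages longer by a factor $1+\eps$. For every straggler set, they decode exactly with $O(\log^2(1/\eps))$ operations per symbol. Their condition number is $O(\eps^{-1-\eta}\sqrt{\log^* n})$ (Theorem~\ref{thm:main}). The main ingredient is a tree-structured code in which a subtree with $x$ symbols passes only about $\sqrt x$ equations to its parent. Dense linear algebra on so few equations is both cheap and stable. Rare failures are repaired from a hierarchy of parities that the server reads only when needed.

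Second, we prove that the factor $\sqrt{\log^* n}$ is necessary for every linear gradient code with a stable linear-time decoder, whatever the placement and the gradient length (Theorem~\ref{thm:converse}). The bounds match along the whole trade-off: $\log^{(r)}n$ operations per symbol correspond to stability $\Theta(\sqrt r)$ (Corollary~\ref{cor:law}). A factor $1/\eps$ is necessary even without a limit on complexity (Proposition~\ref{prop:eps}).

Third, $\eps$ may be as small as $1/n$. This gives fast decoding and a nearly optimal polynomial condition number at one unit from~\eqref{eq:YA} (Corollary~\ref{cor:one}).

{\bf Related Work:} For $m=1$, binary gradient codes decode by summation~\cite{Tandon,CMH}. For $m>1$, the codes of~\cite{MR} recover the sum approximately. The stable codes for matrix computations in~\cite{FC,RT} have condition number bounds of the form $n^{s+O(1)}$. Scalar random codes remain exponentially ill-conditioned with any fixed number of spare symbols~\cite{WHY}. Binary linear codes and frames for random stragglers are studied in~\cite{SJM,YZ}.

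The distortion guarantee for real expander codes of constant degree is polynomial in the length~\cite{GLW}, and obstructions for sparse matrices are proved in~\cite{GMM,GMM2,HRT}. Our converse assumes no sparsity and allows a different decoding algorithm for each straggler set.

We borrow several ideas. Concatenating short codes and scattering their symbols follows~\cite{AEL}. Consulting larger parities only after a local failure is the principle of pyramid codes~\cite{HCL}. The elimination order of the tree decoder is that of nested dissection~\cite{George}. We control norms with the barrier method of~\cite{BSS}. The converse builds on Ailon's entropy argument for well-conditioned Fourier computation~\cite{Ailon}, using as potential a quasi-linear map of Kalton and Peck~\cite{KP}.

\section{Problem Setup}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^+$ for the pseudo-inverse. The logarithm $\log$ has base two, $\log^{(r)}$ is its $r$-fold iterate, and $\log^*x$ is the least $r$ with $\log^{(r)}x\le1$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

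\subsection{Gradient Coding}
The data is split into $k$ parts with partial gradients $g_1,\dots,g_k\in\R^d$. Each worker holds $l$ parts and sends $L$ linear combinations of the coordinates of their gradients. Let $E\in\R^{nL\times kd}$ be the resulting encoding matrix, and let $\Sigma=[I_d\ \cdots\ I_d]$ be the summation map.

The code \emph{tolerates $s$ stragglers} if, for every set $T$ of $n-s$ workers, there is a matrix $D_T$ with $D_TE=\Sigma$ whose columns for workers outside $T$ are zero. It has \emph{overhead $\eps$} for the pair $(s,m)$ if, in addition, $l/k=(s+m)/n$ and $L\le(1+\eps)d/m$.

\subsection{Decoding Complexity and Numerical Stability}
\begin{definition}
The \emph{condition number} of a gradient code with decoders $D_T$ is $\kappa=\max_T\|E\|\,\|D_T\|/\|\Sigma\|$.
\end{definition}
Note that $\|\Sigma\|=\sqrt k$ and $\kappa\ge1$. For our codes we bound the product of the encoder and decoder norms within each group of workers. This bounds both $\kappa$ and the condition numbers of the generator submatrices considered in~\cite{KKR}.

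The server evaluates $D_T$ by a program that may depend on $T$. Each \emph{operation} has the form $w=\alpha u+\alpha'u'$, where $\alpha,\alpha'$ are arbitrary real constants and $u,u'$ are received symbols or earlier results. A well-conditioned matrix can still be evaluated by an unstable program, so we also account for rounding.

\begin{definition}
Let $\rms(u)$ be the root mean square of a value $u$ when all coordinates of $g_1,\dots,g_k$ are independent $\mathcal N(0,1/k)$. Let $\partial_w\in\R^d$ be the change in the output caused by adding $1$ to $w$. The \emph{sensitivity} of the operation $w=\alpha u+\alpha'u'$ is
\[
\big(|\alpha|\rms(u)+|\alpha'|\rms(u')\big)\,\|\partial_w\| .
\]
\end{definition}
Thus relative errors of size $\delta$ in the two terms change the output by at most $\delta$ times the sensitivity, in root mean square. Rescaling intermediate values does not change it.

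\section{Nested Fractional Repetition Gradient Coding (NestFR-GC)}
Let $s,m\ge1$, $N=s+m$ and $q=m/N$. As in~\cite{KKR}, assume that $N\mid n$ and $n\mid kN$. Put $p=n/N$.

\subsection{NestFR-GC Framework}
The parameters below are chosen in Section~\ref{sec:analysis}.

\noindent{\bf 1. Placement Scheme}: We use fractional repetition~\cite{Tandon}. The workers form $p$ groups of size $N$, and each group holds its own $l=k/p$ parts. Every worker computes the sum of the partial gradients of its group. It cuts this sum into pieces of length $d_0$, padding with zeros. All pieces and all groups use the same code, so we describe the treatment of one piece $x\in\R^{d_0}$.

\noindent{\bf 2. Encoding Scheme (Worker Side)}: The building block is the \emph{tree code} $\mathcal T(b,H,\mu)$. Take a complete $b^2$-ary tree of height $H$, and put $\mu_h=b^h\mu$. A node $v$ at height $h$ owns a vector $u_v$ of $(b-1)\mu_h$ message coordinates. It receives a state $z_v\in\R^{2\mu_h}$ from its parent, with $z_v=0$ at the root. It outputs
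\begin{equation}\label{eq:node}
o_v=U_vu_v+Z_vz_v ,
\end{equation}
where $U_v,Z_v$ have independent $\mathcal N(0,1/(b\mu_h))$ entries.

For $h\ge1$, the vector $o_v$ has length $2b\mu_h$ and is cut into the states of the $b^2$ children. At the $i$-th leaf from the left, it consists of $\lfloor ib\mu/q\rfloor-\lfloor(i-1)b\mu/q\rfloor$ code symbols. By induction, a subtree of height $h$ owns $b^{2h+1}\mu-\mu_h$ message coordinates. So the code has dimension $(b^{H+1}-1)b^H\mu$ and length at most $b^{2H+1}\mu/q$.

The piece $x$ is encoded as follows, with all random choices independent.
\begin{enumerate}
\item Partition its coordinates into nested blocks of levels $0,1,\dots,R$. A level-$t$ block has $K_t$ coordinates, and $K_0$ is the dimension of $\mathcal T(b,H,\mu)$.
\item Encode each level-$0$ block with its own copy of $\mathcal T(b,H,\mu)$.
\item For each block $B$ of level $t\ge1$, form the parity vector $A_Bx_B$. Here $A_B$ is a $P_t\times K_t$ matrix with independent $\mathcal N(0,1/K_t)$ entries. Encode this vector with its own copy of $\mathcal T(2,0,P_t)$.
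\item Assign each code symbol to a uniformly random worker of the group.
\end{enumerate}
These choices are made once, when the code is designed. A random matrix that fails a norm test, specified in Appendices~\ref{app:tree} and~\ref{app:outer}, is replaced by zero.

\noindent{\bf 3. Decoding Scheme (Server Side)}: The server uses the first $m$ workers of each group. It decodes a tree code in two passes.

In the \emph{upward pass}, each node $v$ obtains $y_v=V_vo_v$ for a known matrix $V_v$ with orthonormal rows. At a leaf, $V_v$ selects the received symbols. Put $M_v=V_vU_v$ and $M_v'=V_vZ_v$, so that $y_v=M_vu_v+M_v'z_v$. Let the columns of $Q_v$ be an orthonormal basis of the orthogonal complement of the range of $M_v$. Factor $Q_v^\top M_v'=Y_vV_v'$, where $Y_v$ is square and $V_v'$ has orthonormal rows. The node passes to its parent the \emph{surplus equations}
\begin{equation}\label{eq:up}
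Y_v^{-1}Q_v^\top y_v=V_v'z_v .
\end{equation}
The parent stacks these vectors. Its own matrix $V$ is the direct sum of the matrices $V_v'$ of its children.

In the \emph{downward pass}, a node that knows $z_v$ computes
\begin{equation}\label{eq:down}
u_v=M_v^+y_v-(M_v^+M_v')z_v .
\end{equation}
It then obtains the states of its children from~\eqref{eq:node}.

A level-$0$ block is \emph{good} if its tree decoder succeeds, and \emph{bad} otherwise. A block $B$ of level $t\ge1$ whose children are all good is good, and its parity is never read. Otherwise, let $F$ be the set of coordinates in its bad children, and split $A_B$ into the column sets $A_F$ and $A_{F^c}$. The server decodes the parity vector and attempts the \emph{repair}
\begin{equation}\label{eq:repair}
x_F=A_F^+(A_Bx_B)-(A_F^+A_{F^c})x_{F^c}.
\end{equation}
The block is good if the repair succeeds. Success, here and for tree decoders, includes the norm conditions in the appendices. It depends on the straggler set but not on the gradients.

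\noindent{\bf Example:} For $q=1/2$, the code $\mathcal T(2,1,2)$ has four leaves. Each owns $2$ coordinates and emits $8$ symbols, and the root owns $4$ coordinates. Suppose the leaves receive $3,5,4,3$ symbols. After eliminating their own unknowns, they pass up $1,3,2,1$ equations. The root solves these $7$ equations for its $4$ unknowns and returns the states, after which each leaf finishes. The root needs only the total surplus to be large enough, so fluctuations among the leaves average out.

\subsection{Trade-Off Characterization}
\begin{theorem}\label{thm:main}
Fix $0<\eta<1$. Let $0<\eps\le1/2$, and let $r$ be an integer with $1\le r\le\log^*N$. For every $d\ge N^3\,\mathrm{poly}(\eps^{-1}\log N)$, there is a NestFR-GC that tolerates any $s$ stragglers with overhead $\eps$ and has the following properties.
\begin{enumerate}
\item For every straggler set, the number of decoding operations is
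\[
O_\eta\Big(pd\,\log\tfrac1\eps\,\big(\log\tfrac1\eps+\log^{(r)}N\big)\Big).
\]
\item The condition number is at most $\kappa_0=C_\eta\,\eps^{-1-\eta}\sqrt{rN/m}$, and every operation has sensitivity at most $\kappa_0^4$.
\end{enumerate}
The coefficients of the decoder can be computed in time $p\cdot\mathrm{poly}(N/\eps)$, independent of $d$. The polynomials may depend on $\eta$.
\end{theorem}
The proof is in Section~\ref{sec:analysis}. The messages used by the server contain about $pd$ symbols, so $r=\log^*N$ gives linear-time decoding.

\begin{theorem}\label{thm:converse}
Let $0<\beta<1$ and $W\ge1$. Consider any linear gradient code that tolerates $s\ge\beta n$ stragglers and has $nL\le d/\beta$. Suppose each $D_T$ is evaluated by a program whose sensitivities sum to at most $Wd$. Then
\[
48\kappa^2\ge\log^*n-\log^*(W/\beta)-C .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:converse}.\end{IEEEproof}

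\begin{proposition}\label{prop:eps}
Let $n=s+m$, $s\ge2$ and $\eps\le1$. Every linear gradient code with overhead $\eps$ has
$\kappa\ge\sqrt{(s-1)/m}\,\big/\,(\eps+4/m)$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:eps}.\end{IEEEproof}

Call a scheme \emph{$\kappa$-stable} if its condition number is at most $\kappa$ and its sensitivities are at most $\kappa^4$. The next result is unchanged if $\kappa^4$ is relaxed to $2^{2^\kappa}$.

\begin{corollary}\label{cor:law}
Fix $\eps$, let $s,m=\Theta(n)$, and let $d$ and $r$ be as in Theorem~\ref{thm:main}. Allow $C'd(1+\log^{(r)}N)$ decoding operations, where $C'$ is any sufficiently large constant. The infimum of the $\kappa$ for which a $\kappa$-stable scheme with overhead $\eps$ exists is $\Theta(\sqrt r)$. For linear-time decoding it is $\Theta(\sqrt{\log^*n})$.
\end{corollary}
\begin{IEEEproof}
Since $p=O(1)$, Theorem~\ref{thm:main} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:converse} with a constant $\beta$ and $W=C'\kappa^4(1+\log^{(r)}N)$. We have $\log^*(W/\beta)\le\log^*N-r+\log^*\kappa+O(1)$. Hence $48\kappa^2+\log^*\kappa\ge r-O(1)$, and $\kappa\ge1$ gives $\kappa^2=\Omega(r)$.
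\end{IEEEproof}

\begin{corollary}\label{cor:one}
Let $k=n$ and $(s+m+1)\mid n$, and let $d\ge\mathrm{poly}(n)$. With load $l=s+m+1$, one can tolerate any $s$ stragglers using messages of length at most $d/m$, with $O_\eta(\log^2n)$ operations per symbol and condition number $O_\eta(n^{1+\eta})$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to the pair $(s,m+1)$ with $\eps=1/(m+1)$ and $r=1$. The message length is at most $(m+2)d/(m+1)^2\le d/m$.
\end{IEEEproof}
For a single group with $s,m=\Theta(n)$, Proposition~\ref{prop:eps} shows that these parameters force condition number $\Omega(n)$.

\begin{remark}
The construction is randomized, and its constants are not optimized. The two lower bounds show that each factor of $\kappa_0$ is needed separately; we do not prove that their product is needed. Theorem~\ref{thm:converse} says nothing about programs of unrestricted sensitivity.
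\end{remark}

\section{Analysis}\label{sec:analysis}
Until the proof of Theorem~\ref{thm:main}, suppose that each code symbol is received independently with probability $q$. Probabilities are over the erasures and the random matrices.

\subsection{Numerical Stability}
\begin{lemma}\label{lem:tree}
There is an absolute constant $C_0\ge4$ with the following property. Let $b\ge2$ and $\mu\ge8$, and let $\mathcal T(b,H,\mu)$ have dimension $K$. Its encoder always has norm at most $4^{H+1}/\sqrt q$. Except with probability $Cb^{2H}\exp(-c\mu/b)$, its decoder succeeds. A successful decoder $D$ recovers the message exactly, uses $O((H+1)b\mu K)$ operations, and satisfies
\[
\|D\|\le(C_0b)^{H+1},\qquad \|D\|_F^2\le Kb\,(C_0b)^{H+1}.
\]
A perturbation of any vector it computes is amplified by at most $(C_0b)^{H+1}$ at its output.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:tree}.\end{IEEEproof}

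We now choose the parameters. They will give overhead $O(\eps)$, which suffices after rescaling $\eps$.

\emph{The tree.} Fix $b=b(\eta)$ with $b^\eta\ge C_0^2$. Let $H\ge0$ be least with $b^{H+1}\ge1/\eps$, so that $b^H\le1/\eps$. Put $\Gamma=b^2C_0^{2(H+1)}=O_\eta(\eps^{-\eta})$. Every tree encoder then has squared norm at most $\Gamma/q$, and the decoder of a good level-$0$ block satisfies
\begin{equation}\label{eq:base}
\|D\|^2\le\Gamma/\eps^2,\qquad\|D\|_F^2\le\Gamma K_0/\eps .
\end{equation}

\emph{The levels.} Let $\lambda_*=\lceil C'_\eta\eps^{-3}\rceil$ with $C'_\eta$ large, and let $\Lambda=\max\{N,\lambda_*\}$. Starting from $\Lambda$, generate a list by the rule $\lambda\mapsto\max\{\lceil\log\lambda\rceil,\lambda_*\}$. Stop when the list has $r$ terms or its last term is below $\lambda_*^3$. Call the terms $\lambda_R=\Lambda,\lambda_{R-1},\dots,\lambda_1$, and put $\lambda_0=\lceil\log\lambda_1\rceil$. Then $R\le r$, $\lambda_1\ge\lambda_*$, and
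\begin{equation}\label{eq:lambda}
\lambda_t\le2^{\lambda_{t-1}}\ \ (t\ge1),\qquad
\lambda_{t-1}^3\le\lambda_t\ \ (t\ge2),\qquad
\lambda_0=O_\eta\big(\log\tfrac1\eps+\log^{(r)}N\big).
\end{equation}
With $C_1$ a large absolute integer, set
\[
\mu=C_1b\lambda_0,\qquad K_t=\lambda_tK_{t-1}^2,\qquad
\rho_t=\frac{\eps}{\min\{2^t,R\}},\qquad P_t=\lceil\rho_tK_t\rceil .
\]
A level-$t$ repair is attempted only when at most $\lambda_t$ children are bad. It therefore concerns at most a fraction $\gamma_t=1/K_{t-1}$ of the block.

We record three consequences.
\begin{itemize}
\item We have $K_0\le C_1b^2\eps^{-2}\lambda_0\le\lambda_1$ when $C'_\eta$ is large. By induction, $K_{t-1}\le\lambda_t$ and $K_t\le\lambda_t^3$ for $t\ge1$.
\item We have $K_0\ge\mu/(2\eps)$ and $K_t\ge8K_{t-1}$. Hence
\begin{equation}\label{eq:gamma}
\gamma_t\le\rho_t/2,\qquad\sum_{t\ge1}4^t\gamma_t\le16\eps/\mu,\qquad
\sum_{t\ge1}P_t/K_t\le2\sum_{t\ge1}\rho_t\le4\eps .
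\end{equation}
\item We have $K_R=\Lambda K_{R-1}^2\le N\,\mathrm{poly}(\eps^{-1}\log N)$.
\end{itemize}
A piece consists of $J=\Lambda K_R$ blocks of level $R$, so $d_0=\Lambda K_R^2$. Let $G$ be its encoder. The level-$0$ codes contribute at most $(1+2\eps)d_0/q$ symbols, and the parity codes at most $8\eps d_0/q$. Thus $G$ has length at most $(1+10\eps)d_0/q$.

\begin{lemma}\label{lem:outer}
We always have $\|A_B\|\le C$ for all $B$, and $\|G\|^2\le C\Gamma/q$. A level-$t$ block is bad with probability at most $2^{-8\lambda_t}$. The decoder of every good block has squared norm at most $C\Gamma r/\eps^2$, and every successful level-$t$ repair has $\|A_F^+\|^2\le144/\rho_t$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:outer}.\end{IEEEproof}
A repair uses the results of lower repairs, so one might expect their amplification factors to multiply. The content of Lemma~\ref{lem:outer} is that the total is comparable to that of a single repair.

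\begin{lemma}\label{lem:sens}
Put $\kappa_0=C\Gamma\sqrt{r/q}/\eps$ with $C$ large. If all level-$R$ blocks are good, the decoder $D$ of the piece satisfies $\|G\|\|D\|\le\kappa_0$, and its operations have sensitivity at most $\kappa_0^4$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:outer}, since $D$ is a direct sum.

Evaluate each of~\eqref{eq:node}--\eqref{eq:repair} as one product $Xy$ with a precomputed matrix $X$, by running sums. By~\eqref{eq:local} in Appendix~\ref{app:tree} and Lemma~\ref{lem:outer}, $\|X\|\le Cb\sqrt{r/\eps}$. The vector $y$ consists of message coordinates, parities, states, or projections of node outputs. It is therefore a linear function of $x$ of norm at most $C\sqrt{\Gamma/q}$. Each term and partial sum has the form $\xi^\top y$ with $\|\xi\|\le\|X\|$. The coordinates of $x$ are independent with variance at most $1$, so each such value has rms at most $Cb\sqrt{r\Gamma/(\eps q)}$.

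Let $D_{\rm in}$ and $G_{\rm in}$ be the direct sums of the tree decoders that are used and of their encoders. Write $D=D_{\rm out}D_{\rm in}$, where $D_{\rm out}$ performs the repairs. Since $D_{\rm in}G_{\rm in}=I$, we get $\|D_{\rm out}\|=\|DG_{\rm in}\|\le\kappa_0$. An error inside a tree decoder is thus amplified by at most $\kappa_0\sqrt\Gamma/\eps$. An error $\xi$ in a repaired vector $x_F$ has the same effect as the error $A_F\xi$ in the decoded parity, so it is amplified by at most $C\kappa_0$. Multiplying the bounds proves the claim.
\end{IEEEproof}

\subsection{Decoding Complexity}
\begin{proposition}\label{prop:cost}
Except with probability $2^{-2\Lambda}$, all level-$R$ blocks are good and the piece is decoded with $O_\eta(d_0\lambda_0\log(1/\eps))$ operations.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem:tree}, the level-$0$ decoders use $O((H+1)b\mu d_0)$ operations, which is within the bound. A level-$t$ repair, including the decoding of its parity, uses $O(K_t^2)$ operations. The block has at most $\lambda_t^2$ children. By Lemma~\ref{lem:outer} and~\eqref{eq:lambda}, it needs a repair with probability at most $\lambda_t^22^{-8\lambda_{t-1}}\le\lambda_t^{-6}$.

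For the $i$-th level-$R$ block, let $X_i$ be the sum of $K_t^2$ over its sub-blocks, including itself, that have a bad child. The $X_i$ are independent, and
\[
0\le X_i\le K_R\sum_tK_t\le2K_R^2,\qquad
\mathbb EX_i\le K_R\sum_tK_t\lambda_t^{-6}\le K_R .
\]
A sum of independent $[0,1]$-valued variables exceeds $y$ with probability at most $2^{-y}$ whenever $y$ is at least six times its mean. Hence $\sum_iX_i\le6JK_R=6d_0$ except with probability $2^{-3J/K_R}=2^{-3\Lambda}$. Finally, some level-$R$ block is bad with probability at most $J2^{-8\Lambda}\le\Lambda^42^{-8\Lambda}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix $m$ workers of a group. Under the random assignment, they hold each symbol independently with probability $q$. There are at most $2^N\le2^\Lambda$ such sets. So, except with probability $2^{-\Lambda}$, the conclusion of Proposition~\ref{prop:cost} holds for all of them at once.

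The expected number of symbols of a worker is at most $(1+10\eps)d_0/m$. Since $d_0\ge\Lambda^3$, we have $\eps^2d_0/m\ge\Lambda$. By the Chernoff bound, no worker has more than $(1+\eps)(1+10\eps)d_0/m$ symbols, except with probability $N\exp(-\Lambda/3)$. Fix a realization with both properties.

For $d\ge d_0/\eps$, padding costs another factor of at most $1+\eps$, so the overhead is $O(\eps)$. Any $s$ stragglers leave at least $m$ workers in each group. The server decodes every piece of every group and adds the $p$ group sums. Proposition~\ref{prop:cost} and~\eqref{eq:lambda} give the operation count.

If $D^{(i)}$ is the decoder used in group $i$, then $\|E\|\le\sqrt l\,\|G\|$ and $\|D_T\|\le\sqrt p\max_i\|D^{(i)}\|$. Since $lp=k$, Lemma~\ref{lem:sens} gives the stability bounds; the final additions have sensitivity at most $2$. The coefficients are the same for all pieces of a group. They are obtained by standard factorizations of $\mathrm{poly}(N/\eps)$ matrices of size $\mathrm{poly}(N/\eps)$.
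\end{IEEEproof}

\begin{remark}
For random stragglers, the construction also gives a scalar code that can be used directly in CommFR-GC. Fix $q$ and $\eps$, and let each worker respond independently with probability $q$. Choose the parameters with $N'=\lceil N^{1/4}\rceil$ in place of $N$ and $r=\log^*N'$, so that $d_0=o(N)$. Fix matrices for which the failure bound of Proposition~\ref{prop:cost} holds over the erasures alone. Take the direct sum of as many copies as fit in length $N$. This code has rate $q(1-O(\eps))$. With probability $1-o(1)$, it decodes in $O_\eta(N\log^2(1/\eps))$ operations, with condition number $O_\eta(\eps^{-1-\eta}\sqrt{\log^*N/q})$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' ICML, 2017.
\bibitem{YA} M. Ye and E. Abbe, ``Communication-computation efficient gradient coding,'' ICML, 2018; arXiv:1802.03475.
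\bibitem{KKR} S. Kadhe, O. O. Koyluoglu, and K. Ramchandran, ``Communication-efficient gradient coding for straggler mitigation in distributed learning,'' ISIT, 2020; arXiv:2005.07184.
\bibitem{AEL} N. Alon, J. Edmonds, and M. Luby, ``Linear time erasure codes with nearly optimal recovery,'' FOCS, 1995.
\bibitem{CMH} N. Charalambides, H. Mahdavifar, and A. O. Hero, ``Numerically stable binary gradient coding,'' ISIT, 2020.
\bibitem{MR} S. Munim and A. Ramamoorthy, ``Communication-efficient approximate gradient coding,'' arXiv:2603.22514.
\bibitem{FC} M. Fahim and V. R. Cadambe, ``Numerically stable polynomially coded computing,'' arXiv:1903.08326.
\bibitem{RT} A. Ramamoorthy and L. Tang, ``Numerically stable coded matrix computations via circulant and rotation matrix embeddings,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{WHY} S. Wen, C. E. H\"aggblom, and X. Yang, ``Universality of smallest singular values of random row submatrices and phase retrieval problems,'' arXiv:2611.06736.
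\bibitem{SJM} M. Soleymani, M. V. Jamali, and H. Mahdavifar, ``Coded computing via binary linear codes: Designs and performance limits,'' arXiv:2103.01503.
\bibitem{YZ} R. Yosibash and R. Zamir, ``Frame codes for distributed coded computation,'' arXiv:2102.03759.
\bibitem{GLW} V. Guruswami, J. R. Lee, and A. Wigderson, ``Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals,'' RANDOM, 2008.
\bibitem{GMM} V. Guruswami, P. Manohar, and J. Mosheiff, ``$\ell_p$-spread and restricted isometry properties of sparse random matrices,'' arXiv:2108.13578.
\bibitem{GMM2} V. Guruswami, P. Manohar, and J. Mosheiff, ``Sparsity and $\ell_p$-restricted isometry,'' arXiv:2205.06738.
\bibitem{HRT} H. Huang, M. Rudelson, and K. Tikhomirov, ``Well-invertible column subsets of sparse matrices are rare,'' arXiv:2607.05384.
\bibitem{HCL} C. Huang, M. Chen, and J. Li, ``Pyramid codes: Flexible schemes to trade space for access efficiency in reliable data storage systems,'' IEEE NCA, 2007.
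\bibitem{George} A. George, ``Nested dissection of a regular finite element mesh,'' \emph{SIAM J. Numer. Anal.}, 1973.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' STOC, 2009.
\bibitem{Ailon} N. Ailon, ``An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model,'' arXiv:1403.1307.
\bibitem{KP} N. J. Kalton and N. T. Peck, ``Twisted sums of sequence spaces and the three space problem,'' \emph{Trans. Amer. Math. Soc.}, 1979.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Review}, 2011.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
We use the following consequences of~\cite[Propositions 10.1, 10.3 and 10.4]{HMT}.
\begin{lemma}[\cite{HMT}]\label{lem:gauss}
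Let $X$ have independent standard normal entries.
\begin{enumerate}
\item[(a)] For fixed matrices $S,S'$ and $y\ge0$, each of the following fails with probability at most $\exp(-y^2/2)$:
\begin{align*}
\|SXS'\|&\le\|S\|_F\|S'\|+\|S\|\|S'\|_F+y\|S\|\|S'\|,\\
\|SXS'\|_F&\le\|S\|_F\|S'\|_F+y\|S\|\|S'\|.
\end{align*}
\item[(b)] Suppose $X$ or $X^\top$ has size $a\times(a+j)$, with $a\ge2$ and $j\ge4$. Except with probability $5\cdot2^{-j}$, it has full rank, $\|X^+\|\le6\sqrt{a+j}/j$, and $\|X^+\|_F\le7\sqrt{a/j}$.
\end{enumerate}
\end{lemma}

\noindent{\it 1. The encoder.} The norm test at a node is $\|[U_v\ Z_v]\|\le4$, with $4/\sqrt q$ in place of $4$ at a leaf. By Lemma~\ref{lem:gauss}(a), it fails with probability at most $\exp(-b\mu_h/2)$. In that case the matrix is replaced by zero and the decoder is declared to fail. Applying these bounds from the root down gives the encoder norm $4^{H+1}/\sqrt q$. The same bound holds for the map from the message to the outputs at any height. In what follows, probabilities refer to the matrices before replacement.

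\noindent{\it 2. The surplus.} For $v$ at height $h$, let $e_v$ be the number of received symbols in its subtree minus the number of message coordinates in its subtree. The floors in the leaf lengths telescope, so the former has mean within $1$ of $b^{2h+1}\mu$. Hence $|\mathbb Ee_v-\mu_h|\le1$, and $e_v$ has variance at most $2b^{2h+1}\mu$. Since $\mu_h^2=b^{2h}\mu^2$, Bernstein's inequality gives
\begin{equation}\label{eq:surplus}
\mu_h/2\le e_v\le3\mu_h/2
\end{equation}
except with probability $2\exp(-c\mu/b)$, at every height. Condition on erasures for which~\eqref{eq:surplus} holds at all nodes.

\noindent{\it 3. One node.} Suppose that each child $v'$ of $v$ has passed up $e_{v'}$ equations, or that $v$ is a leaf. Then $V_v$ has $(b-1)\mu_h+e_v$ orthonormal rows. It is independent of $U_v$ and $Z_v$. Hence $\tilde M=\sqrt{b\mu_h}\,M_v$ and $\tilde M'=\sqrt{b\mu_h}\,M_v'$ are independent standard Gaussian matrices. Each estimate below fails with probability at most $C\exp(-c\mu_h)$.

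The matrix $\tilde M$ has $e_v$ more rows than columns. Lemma~\ref{lem:gauss}(b) gives $\|\tilde M^+\|\le C\sqrt{b/\mu_h}$ and $\|\tilde M^+\|_F\le C\sqrt b$. Conditionally on $\tilde M$, part~(a) gives
\[
\|\tilde M^+\tilde M'\|\le\|\tilde M^+\|_F+3\sqrt{\mu_h}\,\|\tilde M^+\|\le C\sqrt b .
\]
Also, $Q_v^\top\tilde M'$ is a standard Gaussian matrix of size $e_v\times2\mu_h$. By~\eqref{eq:surplus} and part~(b), it has full row rank and its pseudo-inverse has norm at most $C/\sqrt{\mu_h}$. So $v$ passes up $e_v$ equations, and
\begin{equation}\label{eq:local}
\|M_v^+\|\le Cb,\qquad\|M_v^+M_v'\|\le C\sqrt b,\qquad\|Y_v^{-1}\|\le C\sqrt b .
\end{equation}
The decoder \emph{succeeds} if the norm tests, these rank conditions, \eqref{eq:surplus} and~\eqref{eq:local} hold at every node. There are at most $2b^{2H}$ nodes, which gives the stated probability. Exact recovery follows from~\eqref{eq:up} and~\eqref{eq:down}.

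\noindent{\it 4. The decoder norm.} Regard the decoder as a linear map on arbitrary inputs. Nodes of equal height act on disjoint coordinates. By~\eqref{eq:local}, moving up one height has norm at most $C\sqrt b$. Forming the vectors $M_v^+y_v$ at one height has norm at most $Cb$. Propagating their contribution down by one height has norm at most $C\sqrt b$.

Write $D=\sum_{h=0}^HD^{(h)}$, where $D^{(h)}$ is the contribution of the vectors $M_v^+y_v$ at height $h$. Then
\[
\|D^{(h)}\|\le(C\sqrt b)^h\cdot Cb\cdot(C\sqrt b)^h\le(C^2b)^{h+1}.
\]
The rank of $D^{(h)}$ is at most the number of message coordinates at height $h$, which is $b^{2(H-h)}(b-1)\mu_h\le b^{-h}K$. Hence $\|D^{(h)}\|_F\le\sqrt{Kb}\,(C^2\sqrt b)^{h+1}$. Summing over $h$ proves both norm bounds for a suitable $C_0$. The same estimates, started at an intermediate vector, bound the effect of a perturbation.

\noindent{\it 5. The operation count.} A node at height $h$ uses $O(b^2\mu_h^2)$ operations, and there are $b^{2(H-h)}$ such nodes. Each height therefore costs $O(b^{2H+2}\mu^2)=O(b\mu K)$. \hfill$\blacksquare$

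\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}
\noindent{\it 1. The encoder.} For a level-$t$ block $B$, let $S_B$ be the $K_t\times K_t$ matrix $\sum A_{B'}^\top A_{B'}$, summed over the sub-blocks $B'\subseteq B$ of positive level, including $B$ itself. Write $\ntr$ for the trace divided by the dimension. Put $\nu_0=16$ and $\nu_t=\nu_{t-1}+\Delta_t$, where $\Delta_t=64P_t/K_t$. We maintain
\begin{equation}\label{eq:barrier}
S_B\prec\nu_tI,\qquad\ntr(\nu_tI-S_B)^{-1}\le1/16 .
\end{equation}
This holds at level $0$, where $S_B=0$.

For $t\ge1$, let $S$ be the direct sum of these matrices over the children of $B$, and let $\Phi=(\nu_tI-S)^{-1}$. The induction hypothesis and the inequality $1/(y+\Delta)+\Delta/(y+\Delta)^2\le1/y$ give
\[
\|\Phi\|\le1/\Delta_t,\qquad\ntr\Phi+\Delta_t\,\ntr\Phi^2\le1/16 .
\]
The norm test for $A=A_B$ is
\[
\|A\Phi^{1/2}\|\le1/2,\qquad\|A\Phi\|_F^2\le4P_t\,\ntr\Phi^2 .
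\]
By Lemma~\ref{lem:gauss}(a) with $y=\sqrt{P_t}$, it fails with probability at most $2\exp(-P_t/2)$. In that case $A$ is replaced by zero, and~\eqref{eq:barrier} is immediate. If the test holds, then $\|A\Phi A^\top\|\le1/4$, so $S_B=S+A^\top A\prec\nu_tI$. The Woodbury identity gives
\[
(\nu_tI-S_B)^{-1}=\Phi+\Phi A^\top(I-A\Phi A^\top)^{-1}A\Phi .
\]
Its normalized trace is at most $\ntr\Phi+\frac{16P_t}{3K_t}\ntr\Phi^2\le1/16$. This proves~\eqref{eq:barrier}.

By~\eqref{eq:gamma}, $\nu_R\le16+256\eps$. Hence the map from $x$ to $x$ together with all its parity vectors has norm at most $C$. Composing with the tree encoders gives $\|G\|^2\le C\Gamma/q$.

\noindent{\it 2. Successful repairs.} With $C_2$ a large absolute constant, put
\[
\omega_0=C_2\Gamma/\eps^2,\qquad\omega_t=\omega_0\min\{2^t,R\}\,(2-2^{-t}).
\]
For $0\le j<t$, these satisfy
\begin{equation}\label{eq:omega}
\rho_t\omega_t\ge\eps\omega_0,\qquad\omega_t-\omega_j\ge2^{-j-2}\omega_t,\qquad
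\frac{\omega_j}{\omega_t-\omega_j}\le\frac{8\cdot4^j\omega_0}{\omega_t}.
\end{equation}
A level-$t$ repair \emph{succeeds} if all of the following hold:
\begin{enumerate}
\item[(i)] at most $\lambda_t$ children are bad;
\item[(ii)] $A_B$ passed its test, and the parity decoder $D_{\rm par}$ succeeds;
\item[(iii)] $A_F$ has full column rank and $\|A_F^+\|^2\le144/\rho_t$;
\item[(iv)] the resulting decoder $D_B$ of the block satisfies $\|D_B\|^2\le\omega_t$.
\end{enumerate}
By~\eqref{eq:base} and induction, every good level-$t$ block has $\|D_B\|^2\le\omega_t\le2r\omega_0$.

It remains to bound the probability of a bad block, which we do by induction on $t$. At level $0$, we have $b^{2H}\le\eps^{-2}\le2^{\lambda_0}$ and $\mu=C_1b\lambda_0$. So Lemma~\ref{lem:tree} gives the bound $2^{-8\lambda_0}$ when $C_1$ is large.

Let $t\ge1$. The children are independent, so (i) fails with probability at most $(\lambda_t^22^{-8\lambda_{t-1}})^{\lambda_t}\le\lambda_t^{-6\lambda_t}$. Condition on all randomness in the children, and assume that (i) holds with $F$ nonempty. Put $f=\gamma_tK_t=\lambda_tK_{t-1}$. By~\eqref{eq:gamma}, $|F|\le f\le P_t/2$. By step~1, Lemma~\ref{lem:tree} and Lemma~\ref{lem:gauss}(b), conditions (ii) and (iii) fail with probability at most $C\exp(-cf)$. We now treat (iv), using the matrix $A_B$ before replacement.

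\noindent{\it 3. Few directions have large amplification.} Let $D'$ be the direct sum of the decoders of the good children, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $1\le j\le t$, let $n_j$ be the number of its rows produced by repairs at levels $j$ or higher. Then $n_t=0$ and $n_j\le\sum_{i\ge j}\gamma_iK_t\le2\gamma_jK_t$.

Deleting the $n_{j+1}$ rows produced above level $j$ leaves, apart from zero columns, a direct sum of decoders of good level-$j$ blocks. By interlacing, $\sigma_i^2\le\omega_j$ for $i>n_{j+1}$. For $j=0$, interlacing and~\eqref{eq:base} also give $\sum_{i>n_1}\sigma_i^2\le\Gamma K_t/\eps$.

Put $\Psi=D'(\omega_tI-D'^\top D')^{-1/2}$. Its squared singular values are $\sigma_i^2/(\omega_t-\sigma_i^2)$. Grouping the indices into $i>n_1$ and the ranges $n_{j+1}<i\le n_j$, and using~\eqref{eq:omega}, we obtain
\begin{equation}\label{eq:psi}
\frac{\|\Psi\|_F^2}{K_t}\le\frac{1}{\omega_t}\Big(\frac{4\Gamma}{\eps}+16\,\omega_0\sum_{j=1}^{t-1}4^j\gamma_j\Big),
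\qquad\|\Psi\|^2\le\frac{2\cdot4^t\omega_0}{\omega_t}.
\end{equation}

\noindent{\it 4. The new rows.} By~\eqref{eq:repair}, up to the order of the coordinates,
\[
D_B=\begin{bmatrix}D'&0\\-A_F^+A_{F^c}D'&A_F^+D_{\rm par}\end{bmatrix}.
\]
Let $X$ be the second block row. Condition (iv) says that $X^\top X\preceq(\omega_tI-D'^\top D')\oplus\omega_tI$. It therefore holds if
\begin{equation}\label{eq:schur}
\|A_F^+A_{F^c}\Psi\|^2+\|A_F^+D_{\rm par}\|^2/\omega_t\le1 .
\end{equation}
Under (ii) and (iii), we have $\|D_{\rm par}\|\le2C_0$, so the second term is at most $C/(\rho_t\omega_t)\le C/C_2$.

The matrix $A_{F^c}$ is independent of $A_F$ and $\Psi$. Apply Lemma~\ref{lem:gauss}(a) with $y=\sqrt f$, noting that $\|A_F^+\|_F\le\sqrt f\,\|A_F^+\|$. Except with probability $\exp(-f/2)$, the first term of~\eqref{eq:schur} is at most
\[
\frac{C}{\rho_t}\Big(\frac{\|\Psi\|_F^2}{K_t}+\gamma_t\|\Psi\|^2\Big)
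\le\frac{C}{\eps\omega_0}\Big(\frac\Gamma\eps+\omega_0\sum_{j=1}^t4^j\gamma_j\Big)
\le\frac{C}{C_2}+\frac{C}{\mu}.
\]
Here we used~\eqref{eq:psi}, \eqref{eq:omega} and~\eqref{eq:gamma}. The constants $C$ in these estimates do not depend on $C_1$ or $C_2$, so~\eqref{eq:schur} holds when those two are large.

Altogether, the block is bad with probability at most $\lambda_t^{-6\lambda_t}+C\exp(-c\lambda_tK_{t-1})$. Since $\lambda_t\ge K_{t-1}\ge C_1$, this is at most $2^{-8\lambda_t}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Random stragglers occasionally erase all the large entries in a column of the encoder. A cheap stable program cannot recover many such coordinates from entries that are vastly smaller. So the encoder must spend energy on entries of intermediate size, and this argument repeats on about $\log^*n$ scales.

\noindent{\it 1. Reduction.} Restrict the inputs to $g_1=\dots=g_k=x/k$. The encoder becomes $G=E\Sigma^\top/k$. It satisfies $D_TG=I_d$ and $\|G\|\|D_T\|\le\kappa$. Each value $w$ of a program becomes $\langle f_w,x\rangle$, where $\|f_w\|\le\rms(w)$. Let $G_j$ be the $j$-th row of $G$. Define the \emph{scale} of an entry as
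\[
\theta_{ji}=\ln(\|G_j\|/|G_{ji}|)\ge0,
\]
with $\theta_{ji}=\infty$ if $G_{ji}=0$.

\noindent{\it 2. An almost linear map.} Given $a'>0$, let $\phi(\theta)$ be $\theta/a'$ clipped to $[0,1]$. Following~\cite{KP}, define $\mathcal K:\R^d\to\R^d$ by
\[
\mathcal K(f)_i=f_i\,\phi\big(\ln(\|f\|/|f_i|)\big),
\]
with value $0$ when $f_i=0$. Then $\mathcal K(\alpha f)=\alpha\mathcal K(f)$, and $\mathcal K$ vanishes on the standard basis vectors. We claim that
\begin{equation}\label{eq:KP}
\|\mathcal K(f+f')-\mathcal K(f)-\mathcal K(f')\|\le3(\|f\|+\|f'\|)/a'.
\end{equation}

To see this, put $\zeta=\|f\|+\|f'\|$ and $\psi(t)=t\,\phi(\ln(\zeta/|t|))$, applied to vectors coordinatewise. The function $\phi$ is $1/a'$-Lipschitz, and $y\ln(1/y)\le1/2$ on $[0,1]$. Hence $\|\mathcal K(g)-\psi(g)\|\le\zeta/(2a')$ for each $g\in\{f,f',f+f'\}$.

Similarly, for scalars $t,t'$ with $u=|t|+|t'|>0$, each $\tau\in\{t,t',t+t'\}$ satisfies $|\psi(\tau)-\tau\phi(\ln(\zeta/u))|\le u/(2a')$. The comparison terms are linear in $\tau$, so $|\psi(t+t')-\psi(t)-\psi(t')|\le3u/(2a')$. It follows that $\|\psi(f+f')-\psi(f)-\psi(f')\|\le3\zeta/(2a')$. Adding the errors gives~\eqref{eq:KP}.

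\noindent{\it 3. A constraint on programs.} Fix $T$ and write $D=D_T$. For an operation $w=\alpha u+\alpha'u'$, put
\[
\delta_w=\mathcal K(f_w)-\alpha\mathcal K(f_u)-\alpha'\mathcal K(f_{u'}).
\]
Run the program on the vector-valued inputs $\mathcal K(G_j)$, adding $\delta_w$ at each operation $w$. By induction, every value $w$ becomes $\mathcal K(f_w)$. At an output, $f_w$ is a standard basis vector, so the result is zero. By linearity, for each output $i$,
\[
0=\sum_jD_{ij}\mathcal K(G_j)+\sum_w\partial_w(i)\,\delta_w .
\]
Take the $i$-th coordinate of this identity and sum absolute values over $i$. The Cauchy--Schwarz inequality and~\eqref{eq:KP} give
\begin{equation}\label{eq:flow}
\sum_{i=1}^d\Big|\sum_jD_{ij}G_{ji}\,\phi(\theta_{ji})\Big|\le\sum_w\|\partial_w\|\|\delta_w\|\le\frac{3Wd}{a'} .
\end{equation}

\noindent{\it 4. Every wide band of scales carries energy.} Let $0<a<a'$ and $y=2e^{2a}/\beta$. Suppose that
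\begin{equation}\label{eq:band}
y\le\beta n/2,\qquad a'>24W(2/\beta)^y .
\end{equation}
We claim that
\begin{equation}\label{eq:energy}
\sum_{(j,i):\,a<\theta_{ji}\le a'}G_{ji}^2\ \ge\ \frac{d\,\|G\|^2}{16\kappa^2}.
\end{equation}

Call an entry \emph{heavy} if its scale is at most $a$. Each row has at most $e^{2a}$ heavy entries, and there are at most $d/\beta$ rows. So at least $d/2$ columns have at most $y$ heavy entries. If~\eqref{eq:energy} fails, then at least $d/4$ of these columns also satisfy
\begin{equation}\label{eq:light}
\sum_{j:\,a<\theta_{ji}\le a'}G_{ji}^2\le\frac{\|G\|^2}{4\kappa^2}.
\end{equation}

Choose the $s$ stragglers uniformly at random. The heavy entries of such a column belong to at most $y$ workers. All of them straggle with probability at least $((s-y)/n)^y\ge(\beta/2)^y$. Hence, for some straggler set, at least $(\beta/2)^yd/4$ columns satisfy~\eqref{eq:light} and lose all their heavy entries.

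Let $i$ be one of these columns, and let $D$ be the decoder for this straggler set. Consider the sum $\sum_jD_{ij}G_{ji}(1-\phi(\theta_{ji}))$. Heavy entries contribute nothing, because $D_{ij}=0$ for them. Entries of scale above $a'$ contribute nothing, because $\phi=1$ there. The rows of $D$ have norm at most $\kappa/\|G\|$, so by~\eqref{eq:light} the remaining entries contribute at most $1/2$ in absolute value.

Since $\sum_jD_{ij}G_{ji}=1$, column $i$ contributes at least $1/2$ to the left side of~\eqref{eq:flow}. Therefore $(\beta/2)^yd/8\le3Wd/a'$. This contradicts~\eqref{eq:band} and proves~\eqref{eq:energy}.

\noindent{\it 5. Counting bands.} Let $a_0=\max\{C,W/\beta\}$ with $C$ large, and let $a_{t+1}=2^{2^{2^{a_t}}}$. Since $W\le a_t$ and $1/\beta\le a_t$, the pair $(a_t,a_{t+1})$ satisfies~\eqref{eq:band} whenever $a_{t+1}\le n$. As $\log^*a_t=\log^*a_0+3t$, there are at least $(\log^*n-\log^*(W/\beta)-C)/3$ such pairs.

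Their bands are disjoint, and $\|G\|_F^2\le d\|G\|^2$. By~\eqref{eq:energy}, there are at most $16\kappa^2$ of them. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:eps}}\label{app:eps}
Take $G$ as in Appendix~\ref{app:converse}, scaled to have norm $1$. Here $G_j$ denotes the $L$ rows of worker $j$, and $G_U$ the rows of a set $U$ of workers. Any $m$ workers suffice to decode, so $mL\ge d$ and $G_U^\top G_U\succeq\kappa^{-2}I$ whenever $|U|\ge m$.

Fix $0<\lambda<\kappa^{-2}$. Put $\Phi_U=(G_U^\top G_U-\lambda I)^{-1}$ and $\Delta=(m+2)L-d$. For $|U|>m$ and $j\in U$, let $X_{U,j}=G_j\Phi_{U\setminus j}G_j^\top\succeq0$. The Woodbury identity gives $G_j\Phi_UG_j^\top=X_{U,j}(I+X_{U,j})^{-1}$. Summing traces over $j$,
\begin{equation}\label{eq:lev}
\sum_{j\in U}\tr\big(X_{U,j}(I+X_{U,j})^{-1}\big)=d+\lambda\tr\Phi_U .
\end{equation}
Each summand is at most $L$. Hence $\tr\Phi_U\le\Delta/\lambda$ whenever $|U|=m+1$.

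Now choose $U$ of size $m+2$ and $j\in U$ uniformly, and let $\bar x=\mathbb E\tr X_{U,j}/L$. By~\eqref{eq:lev} and the concavity of $x/(1+x)$, we have $\bar x/(1+\bar x)\ge d/((m+2)L)$. That is, $\bar x\ge d/\Delta$.

On the other hand, given $U\setminus j$, the index $j$ is uniform over the other $s-1$ workers. Since $\sum_jG_j^\top G_j\preceq I$,
\[
L\bar x\le\frac{\mathbb E\tr\Phi_{U\setminus j}}{s-1}\le\frac{\Delta}{\lambda(s-1)} .
\]
Combining the two bounds and letting $\lambda\to\kappa^{-2}$ gives $\kappa^2\ge(s-1)Ld/\Delta^2$. The claim follows from $L\ge d/m$ and $\Delta\le(\eps+4/m)d$. \hfill$\blacksquare$

\end{document}
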